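# A SHORT PROOF OF THE BLOT–HAYEK SUFFICIENT CONDITIONS FOR INFINITE-HORIZON VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof, without extremal fields, of the sufficiency theorem of Blot and Hayek. For a $C^2$ Lagrangian, consider an extremal that satisfies the strengthened Legendre condition and a Jacobi condition starting slightly before the initial time. It is overtaking optimal in a weak neighbourhood of time-dependent radius. The same holds in a strong neighbourhood if the strengthened Weierstrass condition is satisfied, or if the Hamiltonian is finite and differentiable in the momentum at every momentum. The proof averages two completions of the square in the second variation. It needs no transversality condition at infinity.

**AMS Subject Classification.** 49K05, 49K15.

## INTRODUCTION

This note concerns local solutions of the problem

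$$\text{Maximize } J(x):=\int_0^{+\infty}L(t,x(t),\dot x(t))\,dt\quad\text{subject to } x(0)=\eta,$$

where $L$ need not be concave. The main result of Blot and Hayek ([1], Theorem 5) gives conditions of Legendre, Jacobi and Weierstrass type under which an extremal is optimal in a tube whose radius depends on time. Their proof develops the theory of Mayer fields on a half-line.

We instead subtract from $L$ the total derivative of a function that is quadratic in the state. This function is chosen so that the extremal locally maximizes the new integrand at each time, and the theorem follows by integration. The choice rests on one observation. The Jacobi solutions vanishing at a time $a<0$ turn the integrand of the second variation into the negative of a square, which is only semidefinite. Those vanishing at a nearby time $b<0$ give another such square. The two squares have no common nontrivial zero, so their average is definite.

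Sections 1 and 2 fix the notation, Section 3 discusses earlier work, and Section 4 lists the assumptions. Section 5 contains the whole proof, which uses only calculus and the existence and uniqueness theorem for linear differential equations. The Appendix examines an ambiguity in the assumption of [1] on the Hamiltonian, which affects one variant of the theorem.

## 1. FRAMEWORK AND OPTIMALITY

Let $\mathcal O\subset\mathbb R\times\mathbb R^n\times\mathbb R^n$ be open, and assume throughout that $L\in C^2(\mathcal O,\mathbb R)$. Write $\mathcal O(t,y):=\{v:(t,y,v)\in\mathcal O\}$, and let $D(\mathcal O)$ be the set of $(t,y)$ for which this section is nonempty.

Let $C^1_{\mathcal O}$ be the set of $x\in C^1(\mathbb R_+,\mathbb R^n)$ with $(t,x(t),\dot x(t))\in\mathcal O$ for all $t\ge0$. For such a curve put

$$J_T(x):=\int_0^T L(t,x(t),\dot x(t))\,dt .$$

We write $x\in\mathrm{Adm}(\eta)$ if $x(0)=\eta$ and $J_T(x)$ has a finite limit $J(x)$ as $T\to+\infty$. A *radius* is a continuous function from $\mathbb R_+$ to $(0,+\infty)$. The optimality notions are numbered as in [1].

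**Definition 1.** Let $\hat x\in C^1_{\mathcal O}$ with $\hat x(0)=\eta$. It is *locally strong (III)-optimal* if there is a radius $r$ such that

$$\limsup_{T\to+\infty}\,\bigl(J_T(x)-J_T(\hat x)\bigr)\le0 \tag{1}$$

whenever $x\in C^1_{\mathcal O}$, $x(0)=\eta$ and $\|x(t)-\hat x(t)\|<r(t)$ for all $t\geq 0$. It is *locally weak (III)-optimal* if this holds with the last inequality replaced by $\|x(t)-\hat x(t)\|+\|\dot x(t)-\dot{\hat x}(t)\|<r(t)$.

The corresponding notions of *(II)-optimality* require $\hat x\in\mathrm{Adm}(\eta)$ and replace (1) by $\limsup_{T\to+\infty}J_T(x)\le J(\hat x)$.

## 2. NOTIONS ATTACHED TO AN EXTREMAL

Along a $C^1$ curve $\hat x$, with all derivatives evaluated at $(t,\hat x(t),\dot{\hat x}(t))$, set

$$\lambda(t):=L_{\dot x},\qquad P(t):=L_{xx},\qquad Q(t):=(L_{\dot x_ix_j})_{i,j},\qquad R(t):=L_{\dot x\dot x}.$$

The curve is an *extremal* if $\lambda$ is $C^1$ and $\dot\lambda=L_x$. Its *Jacobi equation* is

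$$\frac{d}{dt}\,(Qh+R\dot h)=Ph+Q^{\top}\dot h. \tag{2}$$

On an interval where $R$ is invertible, (2) is a first-order linear system for $(h,Qh+R\dot h)$ with continuous coefficients. Prescribing $(h,\dot h)$ at one time therefore determines exactly one solution on the whole interval.

Two distinct times in such an interval are *conjugate* if a nonzero solution vanishes at both. This agrees with Definition 3 of [1], since $R\dot h\ne0$ at every zero of a nonzero solution.

The excess function and the Hamiltonian are

$$\mathcal E(t,y,v,w):=L(t,y,w)-L(t,y,v)-L_{\dot x}(t,y,v)\cdot(w-v),$$

$$H(t,y,p):=\sup_{v\in\mathcal O(t,y)}\{p\cdot v+L(t,y,v)\},\qquad (t,y,p)\in D(\mathcal O)\times\mathbb R^n .$$

## 3. A BRIEF SURVEY OF EARLIER PROOFS

The proof in [1] is the only earlier proof of the infinite-horizon theorem that we know. It passes through seven auxiliary statements. The nonlinear Hamiltonian flow provides a family of extremals, which is inverted to give a field on a simply connected set. The Mayer property then yields Hilbert's invariant integral, whose boundary term is controlled by a transversality condition. None of these steps is needed below.

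On a compact interval, proofs without fields are well known. Completing the square by means of a matrix Jacobi solution is the classical method of Legendre and Jacobi; see Gelfand and Fomin [5]. Nehari [7] obtains sufficient conditions by subtracting a total derivative. Theorem 7 of [1] extends his method to infinite horizon, but assumes that a suitable auxiliary function is given. The works closest to ours are those of Zeidan [9] and of Clarke and Zeidan [2], who use a Riccati inequality and a quadratic verification function. Our overall plan is theirs.

This plan requires a strict inequality. The usual way to gain strictness is to perturb the second variation by a small constant and invoke continuous dependence; see Lemma 4.2 of Fenucci [4] for a recent instance. Hager [6] uses an integral estimate instead. Both arguments rely on the compactness of the interval. On a half-line, $-\dot x^2$ has no conjugate points, whereas $-\dot x^2+\varepsilon x^2$ has them for every $\varepsilon>0$.

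The averaging in Lemma 2 gives strictness on all of $\mathbb R_+$ with no perturbation and no estimate. For $n=1$ it amounts to taking the geometric mean of two positive Jacobi solutions. This is the supersolution construction known from Hardy inequalities; see Devyver, Fraas and Pinchover ([3], Lemma 5.1). Our contribution is to apply a matrix form of it to two base points supplied by the Jacobi assumption of [1], and to derive the theorem directly from it.

Lemma 3 is a version of the known principle that differentiability of a Fenchel conjugate forces convexity; see Soloviov [8]. We include its proof.

## 4. THE ASSUMPTIONS

The following conditions on $\hat x\in C^1_{\mathcal O}$ carry the same letters as in [1].

- **(A)** $\hat x$ is an extremal.
- **(B)** For some radius $r_0$, we have $\mathcal E(t,y,v,w)\le0$ whenever $t\ge0$, $v,w\in\mathcal O(t,y)$ and $\|y-\hat x(t)\|+\|v-\dot{\hat x}(t)\|<r_0(t)$.
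- **(C)** $R(t)$ is negative definite for all $t\ge0$.
- **(C′)** For some radius $r_0$, the matrix $L_{\dot x\dot x}(t,y,v)$ is negative semidefinite whenever $t\ge0$, $v\in\mathcal O(t,y)$ and $\|y-\hat x(t)\|+\|v-\dot{\hat x}(t)\|<r_0(t)$.
- **(D′)** For some $t_0<0$, the curve $\hat x$ extends to an extremal on $[t_0,+\infty)$ along which no time in $[t_0,0)$ is conjugate to a time in $(0,+\infty)$.
- **(E)** $\lambda(t)\to0$ as $t\to+\infty$.

We use (D′) only for negative times close to $0$, where (C) makes $R$ invertible.

The theorem of [1] also assumes that $H$ is finite and of class $C^2$ (condition (4) there). We read this as a condition on the domain $D(\mathcal O)\times\mathbb R^n$ of $H$, and treat other readings in the Appendix. It then implies:

- **(H)** For every $(t,y)\in D(\mathcal O)$, the function $H(t,y,\cdot)$ is finite and differentiable on $\mathbb R^n$.

Under that assumption on $H$, Theorem 5 of [1] asserts that (A), (C), (D′) and (E) give local weak (III)-optimality, and that adding (B) or (C′) gives local strong (III)-optimality. It also asserts the corresponding (II)-optimality when $\hat x\in\mathrm{Adm}(\eta)$. Theorem 1 below contains all these assertions.

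## 5. SUFFICIENT CONDITIONS VIA AN AVERAGE OF TWO SQUARES

**Lemma 1.** *Fix a norm on $\mathbb R^m$. Let $N$ be relatively open in $\mathbb R_+\times\mathbb R^m$ and contain $\mathbb R_+\times\{0\}$. Then there is a radius $r$ such that $\|z\|\le r(t)$ implies $(t,z)\in N$.*

*Proof.* Let $d(t)\in(0,+\infty]$ be the distance from $(t,0)$ to $(\mathbb R_+\times\mathbb R^m)\setminus N$ for the norm $|t|+\|z\|$. Take $r:=\frac12\min\{1,d\}$. □

For a symmetric matrix function $W$ of class $C^1$, define

$$q_W(t;h,k):=Ph\cdot h+2Qh\cdot k+Rk\cdot k-\dot Wh\cdot h-2Wh\cdot k,$$

where $h,k\in\mathbb R^n$ and the matrices are evaluated at $t$.

**Lemma 2.** *Under (A), (C) and (D′), there is a symmetric $C^1$ matrix function $W$ on $\mathbb R_+$ such that $q_W(t;h,k)<0$ for all $t\ge0$ and all $(h,k)\ne(0,0)$.*

*Proof.* We work on an open interval $I$, with $\mathbb R_+\subset I\subset[t_0,+\infty)$, on which $R$ is negative definite. For $s\in I$, let $U_s$ be the matrix solution of (2) with $U_s(s)=0$ and $\dot U_s(s)=\mathrm{Id}$. A time $t\ne s$ is conjugate to $s$ exactly when $U_s(t)$ is singular. This does not happen for $t$ near $s$, because $U_s(t)/(t-s)\to\mathrm{Id}$.

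We can thus choose $a<0$ near $0$, and then $b<0$ near $a$, so that $a,b,0$ are distinct and pairwise nonconjugate. Together with (D′), this makes $U_a$ and $U_b$ invertible on all of $\mathbb R_+$.

Fix $s\in\{a,b\}$. Write $U:=U_s$ and $V:=QU+R\dot U$, so that $\dot V=PU+Q^\top\dot U$. On $\mathbb R_+$ set

$$K_s:=\dot UU^{-1},\qquad W_s:=VU^{-1}=Q+RK_s .$$

The matrix $U^\top V$ vanishes at $s$, and its derivative

$$\dot U^\top QU+\dot U^\top R\dot U+U^\top PU+U^\top Q^\top\dot U$$

is symmetric. Hence $U^\top V=U^\top W_sU$ is symmetric, and so is $W_s$. Moreover $W_s=VU^{-1}$ is $C^1$, and using $W_s=Q^\top+K_s^\top R$ we find

$$\dot W_s=P+Q^\top K_s-W_sK_s=P-K_s^\top RK_s .$$

Substituting these expressions for $W_s$ and $\dot W_s$ gives $q_{W_s}(t;h,k)=R(k-K_sh)\cdot(k-K_sh)$.

Now take $W:=\frac12(W_a+W_b)$. Since $q_W$ is affine in $W$,

$$q_W(t;h,k)=\tfrac12R(k-K_ah)\cdot(k-K_ah)+\tfrac12R(k-K_bh)\cdot(k-K_bh)\le0 .$$

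Suppose equality holds, so that $k=K_a(t)h=K_b(t)h$. The solutions $U_a(\cdot)U_a(t)^{-1}h$ and $U_b(\cdot)U_b(t)^{-1}h$ of (2) then have the same value $h$ and the same derivative $k$ at $t$, so they coincide. This common solution vanishes at both $a$ and $b$, which are not conjugate. It is therefore zero, and $(h,k)=(0,0)$. □

The next lemma is needed only when (B) is not assumed.

**Lemma 3.** *Under (H), we have $\mathcal E\le0$ everywhere. In particular, (B) holds.*

*Proof.* Fix $(t,y,v)\in\mathcal O$ and omit $(t,y)$ from the notation. Choose a closed ball in $\mathcal O(t,y)$ with centre $v$ and radius $\delta>0$, and let $m$ be the minimum of $L$ on it. Then $H(p)-p\cdot v\ge\delta\|p\|+m$ for all $p$. The left side therefore attains its minimum at some $p$, and there $H_p(p)=v$.

Choose $v_j\in\mathcal O(t,y)$ with $p\cdot v_j+L(v_j)\to H(p)$. For $e\in\mathbb R^n$ and $\varepsilon>0$, the definition of $H$ gives

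$$H(p+\varepsilon e)\ge H(p)+\varepsilon\limsup_j\, e\cdot v_j .$$

Letting $\varepsilon\to0$, we get $\limsup_j e\cdot v_j\le e\cdot v$ for every $e$, so $v_j\to v$. By continuity, $v$ maximizes $w\mapsto p\cdot w+L(w)$ on $\mathcal O(t,y)$. Thus $p=-L_{\dot x}(v)$, and the maximality of $v$ reads $\mathcal E(t,y,v,w)\le0$ for all $w$. □

**Theorem 1.** *Let $L\in C^2(\mathcal O,\mathbb R)$, and let $\hat x\in C^1_{\mathcal O}$ satisfy $\hat x(0)=\eta$, (A), (C) and (D′).*

*(i) The curve $\hat x$ is locally weak (III)-optimal.*

*(ii) If (B) or (H) holds, then $\hat x$ is locally strong (III)-optimal.*

*(iii) If $\hat x\in\mathrm{Adm}(\eta)$, both statements hold with (II) in place of (III).*

*Proof.* With $W$ from Lemma 2, define

$$S(t,h):=\lambda(t)\cdot h+\tfrac12W(t)h\cdot h,$$

$$F(t,h,k):=L(t,\hat x(t)+h,\dot{\hat x}(t)+k)-L(t,\hat x(t),\dot{\hat x}(t))-S_t(t,h)-S_h(t,h)\cdot k .$$

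If $x\in C^1_{\mathcal O}$, $x(0)=\eta$ and $\xi:=x-\hat x$, the chain rule gives

$$J_T(x)-J_T(\hat x)=\int_0^TF(t,\xi(t),\dot\xi(t))\,dt+S(T,\xi(T)). \tag{3}$$

The function $F$ and its first two derivatives in $(h,k)$ are jointly continuous. At $(h,k)=(0,0)$, its value is $0$, its gradient is $(L_x-\dot\lambda,\,L_{\dot x}-\lambda)=0$ by (A), and its Hessian is the negative definite form $q_W$.

Apply Lemma 1 to the open set of $(t,h,k)$ where $F$ is defined, its Hessian in $(h,k)$ is negative definite, and $S(t,h)<e^{-t}$. By Taylor's formula, we obtain a radius $\rho$ such that

$$\max\{\|h\|,\|k\|\}\le\rho(t)\quad\Longrightarrow\quad S(t,h)<e^{-t}\ \text{ and }\ F(t,h,k)\le0, \tag{4}$$

where the last inequality is strict unless $(h,k)=(0,0)$.

(i) If $\|\xi(t)\|+\|\dot\xi(t)\|<\rho(t)$ for all $t$, then (3) and (4) give $J_T(x)-J_T(\hat x)\le e^{-T}$. This proves (1).

(ii) By Lemma 3 we may assume (B). Decrease $\rho$ so that $2\rho\le r_0$. The set

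$$N:=\Bigl\{(t,h):\ t\ge0,\ \ \|h\|<\rho(t),\ \ \max_{\|e\|=1}F(t,h,\rho(t)e)<F(t,h,0)\Bigr\}$$

is relatively open, and it contains $\mathbb R_+\times\{0\}$ by the strictness in (4). Let $r$ be the radius that Lemma 1 gives for $N$.

For $(t,h)\in N$, the maximum of $F(t,h,\cdot)$ on the ball $\|k\|\le\rho(t)$ is attained at an interior point $k_0$, so $F_k(t,h,k_0)=0$. Adding an affine function of the velocity to $L$ does not change its excess function. Hence, for every $k$ at which $F$ is defined,

$$F(t,h,k)=F(t,h,k_0)+\mathcal E\bigl(t,\hat x(t)+h,\ \dot{\hat x}(t)+k_0,\ \dot{\hat x}(t)+k\bigr).$$

The first term is nonpositive by (4). The second is nonpositive by (B), because $\|h\|+\|k_0\|<r_0(t)$. So if $\|\xi(t)\|<r(t)$ for all $t$, the integrand in (3) is nonpositive, and again $J_T(x)-J_T(\hat x)\le e^{-T}$.

(iii) Combine (1) with $J_T(\hat x)\to J(\hat x)$. □

**Remark.** Condition (E) was not used, because the radius can be chosen to control the boundary term in (3). As in Theorem 5 of [1], the radius may tend to zero at infinity.

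## 6. APPENDIX: THE ASSUMPTION ON THE HAMILTONIAN

In [1], $H$ is defined on $D(\mathcal O)\times\mathbb R^n$, but its smoothness assumption is printed as $H\in C^2(\mathcal O,\mathbb R)$. The last coordinate of $\mathcal O$ is a velocity rather than a momentum, so we have treated this as a misprint.

The reading is irrelevant to the weak statement and to the strong statement under (B), whose proofs above do not involve $H$. It matters only for the strong statement under (C′). Condition (C′) already follows from (C) and Lemma 1, so that variant depends on what is assumed about $H$. Besides the reading of Section 4, there is a local one, under which the variant remains true, and the literal one, under which it is false.

**Proposition A1.** *Assume (C). Suppose that $H$ is finite and $C^1$ near the curve $(t,\hat x(t),-\lambda(t))$, $t\ge0$, and that Hamilton's equation $\dot{\hat x}=H_p$ holds along it. Then (B) holds.*

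*Proof.* Fix $\tau\ge0$. For $(t,y,v)$ near $(\tau,\hat x(\tau),\dot{\hat x}(\tau))$, put $p:=-L_{\dot x}(t,y,v)$ and $v':=H_p(t,y,p)$. By continuity and (C), both $v$ and $v'$ lie in a small ball of $\mathcal O(t,y)$ on which $L(t,y,\cdot)$ is strictly concave.

The second paragraph of the proof of Lemma 3 shows that $v'$ maximizes $w\mapsto p\cdot w+L(t,y,w)$ on $\mathcal O(t,y)$. Hence $L_{\dot x}(t,y,v')=-p=L_{\dot x}(t,y,v)$, which forces $v'=v$. Thus $\mathcal E(t,y,v,\cdot)\le0$ for $(t,y,v)$ in a neighbourhood of the graph of $(\hat x,\dot{\hat x})$, and Lemma 1 gives (B). □

**Example A1.** Take $\mathcal O=\mathbb R\times\mathbb R\times(-1,1)$, $L(v)=-v^2+10v^3$ and $\hat x=0$. The Jacobi equation is $\ddot h=0$, and (A), (C), (C′), (D′) and (E) all hold. For $|p|<1$ and $|v|<1$,

$$p+9-\bigl(pv+L(v)\bigr)=(1-v)(10v^2+9v+9+p)>0,$$

and this expression tends to $0$ as $v\to1$. So $H=p+9$ on the set $\mathcal O$, and the literal condition $H\in C^2(\mathcal O,\mathbb R)$ holds.

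Let $\psi$ be the continuous function that vanishes outside $[1,4]$ and has slope $1/2$ on $(1,2)$ and slope $-1/4$ on $(2,4)$. Then $\int L(\dot\psi)\,dt=9/16$. Mollifying $\psi$ gives $\varphi\in C^1_{\mathcal O}$, supported in $(0,5)$, with $J(\varphi)>0$. The curves $x_\varepsilon(t):=\varepsilon\varphi(t/\varepsilon)$ satisfy $J(x_\varepsilon)=\varepsilon J(\varphi)>0=J(\hat x)$. For any radius $r$, they also satisfy $|x_\varepsilon|<r$ once $\varepsilon$ is small. Hence $\hat x$ is not locally strong (III)-optimal.
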